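\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\title{Score Matching without Mixing for Metastable Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
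Score functions are often learned from snapshots of one run of a Langevin-type dynamics.
Statistical guarantees for score matching require independent or rapidly mixing samples, while the dynamics of interest are usually metastable and do not mix in any feasible time.
We determine when mixing is needed.
Suppose that the Hessian of the potential is bounded below by $-K$, and that the noise level $\sigma$ satisfies $K\sigma^2<1$.
Then denoising score matching over a class $\F$, applied to $N$ snapshots taken at least $\Delta$ apart, has squared error of order $(\sigma^{-2}+\Delta^{-1})\log|\F|/N$ along the trajectory.
Neither the spectral gap nor the dimension appears, and a start out of equilibrium only adds the dissipated free energy to $\log|\F|$.
The threshold is sharp: for $K\sigma^2\ge1$, the optimal rate in fixed dimension is $N^{-1/(K\sigma^2)+o(1)}$.
As an application, we find the minimax risk of estimating a H\"older force field from snapshots, up to constants that do not depend on the heights of the energy barriers.
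\end{abstract}

\section{Introduction}
\label{sec:intro}
Score matching \cite{Hyv05} fits the gradient of a log-density to data without computing a normalization constant.
Its denoising form \cite{Vin11}, in which one adds Gaussian noise to the data and regresses the noise on the result, is the training objective of diffusion models.
When the data are independent, this is an ordinary regression problem, and its sample complexity is well understood.

In the physical sciences the data are rarely independent.
They are frames saved from a simulation or an experiment, as when diffusion models and force fields are trained on molecular dynamics \cite{Arts23}.
Such systems have many potential wells, and their mixing times are exponential in the heights of the barriers between the wells.
The two standard tools for dependent data both fail in this situation.
Blocking arguments divide the sample size by the mixing time.
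Martingale arguments need the regression noise to be centered given the past, and it is not: given the previous frame, the best denoiser is that of the transition kernel rather than that of the Gibbs measure.
This leaves a basic question open.
Can a score be learned, at the rate available from independent samples, from snapshots of a trajectory that has not mixed?

We show that the answer depends on the noise level, and we locate the point at which it changes.
Our results are the following.
\begin{itemize}
\item An inequality which transfers exponential moment bounds from independent samples to a Markov chain that need not be ergodic or reversible (Theorem \ref{thm:transfer}), and a resulting oracle inequality for least squares (Theorem \ref{thm:ls}).
\item A dimension-free oracle inequality for denoising score matching on overdamped or underdamped Langevin data, for general function classes and with no mixing assumption (Theorem \ref{thm:dsm}).
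\item The minimax risk of estimating a force field from snapshots, with sharp dependence on their number, their minimal spacing, and the inverse temperature (Theorem \ref{thm:minimax}).
\item The optimal exponent of $N$ at every noise level, which shows that the range of noise levels in Theorem \ref{thm:dsm}(i) cannot be extended past its endpoint (Theorem \ref{thm:threshold}).
\end{itemize}

Section \ref{sec:setup} introduces the observation model, and Section \ref{sec:lit} compares our results with earlier work.
The general inequalities are proved in Section \ref{sec:general} and specialized to Langevin dynamics in Section \ref{sec:langevin}.
Section \ref{sec:force} treats force fields, and Section \ref{sec:large} treats large noise levels.
The published results on which the proofs rely are stated in Appendix \ref{sec:app}.

\subsection{Setup and notation}
\label{sec:setup}
Let $\pi(dx)=e^{-U(x)}dx$ be a measure on $\R^D$.
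Its mass may be infinite, and if it is finite we normalize it to be one.
Let $X_1,\ldots,X_{N+1}$ be a Markov chain with $X_{k+1}\sim P_k(X_k,\cdot)$, where $\pi P_k=\pi$ for each $k$.
The learner sees the \emph{snapshots} $X_1,\ldots,X_N$ and does not know the kernels.
We assume that $X_1$ has a density $f_1$ with respect to $\pi$.
By invariance, each $X_k$ then has such a density $f_k$.

\begin{Def}
The \emph{dissipation} of the chain is the random variable
\[
\cS\,\coloneqq\,\log f_1(X_1)-\log f_{N+1}(X_{N+1}).
\]
\end{Def}

For reversible dynamics this is the entropy production along the trajectory \cite{Sei05}.
Its mean is the loss of free energy, and it vanishes for a stationary chain.
If $\pi$ is a probability measure, then $t\log(1/t)\le1/e$ gives
\begin{equation}
\label{eq:S}
\E[\cS_+]\,\le\,\KL(\Law(X_1)\,\|\,\pi)+1,
\end{equation}
however long the chain runs and however slowly it mixes.

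A \emph{corruption} is a transition density $\Gamma(x,y)$ from $\R^D$ to $\R^d$.
Given the chain, we draw $Y_k\sim\Gamma(X_k,\cdot)$ independently.
We assume that $\pi^\Gamma(y)\coloneqq\int\Gamma(x,y)\,\pi(dx)$ is finite and positive, and define the \emph{posterior} $\pi_y$ by
\begin{equation}
\label{eq:disint}
\pi(dx)\,\Gamma(x,y)\,dy\,=\,\pi_y(dx)\,\pi^\Gamma(y)\,dy .
\end{equation}
The main example is $D=d$ and $Y_k=X_k+\sigma\xi_k$, with independent standard Gaussian vectors $\xi_k$.
The \emph{score at noise level $\sigma$} is then
\begin{equation}
\label{eq:tweedie}
s_\sigma(y)\,=\,s^U_\sigma(y)\,\coloneqq\,\nabla\log\pi^\Gamma(y)\,=\,\int\frac{x-y}{\sigma^2}\,\pi_y(dx).
\end{equation}

\begin{Def}
A \emph{denoising score matching estimator} over a class $\F$ of vector fields is a minimizer $\hat q\in\F$ of $\sum_{k=1}^N|q(Y_k)+\xi_k/\sigma|^2$.
\end{Def}

Minimizers are assumed to exist and to be chosen measurably.
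We write $\|w\|_N^2\coloneqq N^{-1}\sum_k|w(Y_k)|^2$, and $\langle\cdot,\cdot\rangle_N$ for the corresponding inner product.
To measure errors on new data, let $(\G_k)_{k\ge0}$ be a filtration to which $(Y_k)$ is adapted, and define the \emph{predictive distribution}
\begin{equation}
\label{eq:nubar}
\bar\nu\,\coloneqq\,\frac1N\sum_{k=1}^N\Law(Y_k\mid\G_{k-1}).
\end{equation}
For the natural filtration of $(X_k,Y_k)$, a draw from $\bar\nu$ is a fresh noisy snapshot, simulated from a randomly chosen predecessor.
If the snapshots are independent samples from $\pi$, then $\bar\nu=\pi^\Gamma$, and error in $L^2(\bar\nu)$ is the usual population error.

\begin{rmk}
Without mixing, the norm has to depend on the trajectory.
A potential can be altered inside a well that the chain does not enter, with no effect on the data.
\end{rmk}

\subsection{Literature and context}
\label{sec:lit}
Finite-sample bounds for score estimation from independent samples are given in \cite{BMR20,OAS23,WWY24}, among many others.
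Koehler, Heckett \&~Risteski \cite{KHR23} relate the statistical efficiency of score matching to the isoperimetry of the target.
Koehler, Lee \&~Vuong \cite{KLV24} show how a learned score can be used to sample a multimodal target.
Both of these works assume independent training data.

General bounds for dependent data involve a mixing time or a spectral gap \cite{Yu94,Pau15}.
For least squares with general noise this dependence is unavoidable \cite{NWBJN20}, although it can be moved into a long-run variance and a burn-in time \cite{ZTPM24}.
It can be removed or weakened when the noise is a martingale difference sequence \cite{SMTJR18,ZT22}.
Graphical models can likewise be learned without mixing when the whole trajectory of the Glauber dynamics is observed \cite{BGS18,GMM25,SWMM26,TD26}.

The closest result to ours is that of Jayakumar, Lokhov, Misra \&~Vuffray \cite{JLMV24}.
They prove that pseudo-likelihood learns a discrete distribution from \emph{independent} samples of a metastable state.
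Gaitonde, Moitra \&~Mossel \cite{GMM25} raise the possibility of using time-spaced samples of a trajectory in place of such samples, and point out that the existing theory of metastability does not justify this.
We treat the corresponding problem in continuous space, for general function classes, and we never construct a metastable state.
Local equilibration of slowly mixing chains has also been studied in \cite{BCESZ22,LMRRW24}.
Those results concern the law of a single snapshot, whereas learning requires concentration along one trajectory.

In nonparametric statistics, diffusions observed at low frequency are treated in \cite{GHR04,NS17}, and multidimensional gradient diffusions observed continuously are treated in \cite{DR07,Str18,GR22}.
The constants in these works depend on the ergodic properties of the process.
Results without a spectral gap include those of Spokoiny \cite{Spo00} for continuous observations of a scalar diffusion, and the limit theorems of \cite{KT01,BP03} for a fixed recurrent process.
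We know of no earlier finite-sample guarantee for score matching from snapshots which is free of mixing assumptions.

Our proof combines several known ideas.
For the purpose of inference, Adams \&~Mukherjee \cite{AM24} replace the spectral gap of a metastable diffusion by that of a uniformly convex local surrogate, in continuously observed parametric models and up to the exit time from a well.
Our local surrogates are the posteriors $\pi_y$, whose strong log-concavity at small noise is also exploited in \cite{BB19,LST21}.
The dimension-free Harnack inequality, and its use in proving hypercontractivity, are due to Wang \cite{Wan97}.
Its relation to infimum convolutions is developed in \cite{BGL15}, and hypercontractivity of infimum convolutions is due to Bobkov, Gentil \&~Ledoux \cite{BGL01}.
Bounding exponential moments by operator norms is standard \cite{GLWY09}, and Kipnis \&~Varadhan \cite{KV86} showed that suitable observables obey a central limit theorem without a spectral gap.
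The new step is Lemma \ref{lem:op}, which applies hypercontractivity within each posterior and then averages over $y$.
The proof of Theorem \ref{thm:ls} from that point on is the usual offset argument for least squares \cite{LRS15}.

\section{Least squares without mixing}
\label{sec:general}
\subsection{Statement of main results}
We make one assumption on the posteriors and one on the kernels.

\begin{ass}
\label{ass:main}
There are constants $c,\tau\in(0,\infty)$ such that the following hold.
\begin{enumerate}[(i)]
\item Every posterior $\pi_y$ satisfies the logarithmic Sobolev inequality \eqref{eq:lsi} with constant $c$.
\item For all $k$, all $x,x'\in\R^D$, and all bounded measurable $g\ge0$,
\begin{equation}
\label{eq:harnack}
\big(P_kg(x)\big)^2\,\le\,P_k(g^2)(x')\,\exp\big(|x-x'|^2/\tau\big).
\end{equation}
\end{enumerate}
We set $\theta\coloneqq\tau/(2\tau+4c)$.
\end{ass}

Condition (ii) says that two starting points at distance $\sqrt\tau$ are hard to tell apart after one step.
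It does not imply mixing.
It holds for Brownian motion, and it holds with a fixed $\tau$ for double wells with arbitrarily high barriers.

Call a measurable function $e(x,y)\ge0$ \emph{admissible} if $\int e(x,y)\,\pi_y(dx)\le1$ for every $y$.
For independent samples from $\pi$, a product of admissible functions has expectation at most one.
Many fast rates in learning theory rest on this fact.
Our first theorem shows that it survives, once the product is raised to the power $\theta$.

\begin{thm}
\label{thm:transfer}
Let Assumption \ref{ass:main} hold, and let $e_1,\ldots,e_N$ be deterministic admissible functions.
Then
\[
\E\left[e^{-\cS/2}\prod_{k=1}^Ne_k(X_k,Y_k)^\theta\right]\,\le\,1 .
\]
\end{thm}

Thus $\theta N$ acts as an effective sample size.
To apply this to regression, let $Z(x,y)\in\R^d$ be a response, let $s(y)\coloneqq\int Z(x,y)\,\pi_y(dx)$, and let $\zeta(x,y)\coloneqq Z(x,y)-s(y)$.
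Suppose that, for some $v>0$,
\begin{equation}
\label{eq:subg}
\int e^{a\cdot\zeta(x,y)}\,\pi_y(dx)\,\le\,e^{v|a|^2/2}\qquad\text{for all }a,y\in\R^d .
\end{equation}

\begin{thm}
\label{thm:ls}
Let Assumption \ref{ass:main} and \eqref{eq:subg} hold.
Let $\F$ be a class of vector fields with an $\varepsilon$-net of size $M$ in the supremum norm, where $\varepsilon\ge0$.
Let $\hat q\in\F$ minimize $\sum_k|q(Y_k)-Z(X_k,Y_k)|^2$, and let $\delta\in(0,1)$.
For a universal constant $C$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:oracle}
\|\hat q-s\|_N^2\,\le\,3\inf_{q\in\F}\|q-s\|_N^2+C\left(\frac v\theta\cdot\frac{\log(2M/\delta)+\cS_+}{N}+\varepsilon^2+\varepsilon\sqrt{dv}\right).
\end{equation}
Moreover, for each $b>0$ and each choice of filtration in \eqref{eq:nubar}, with probability at least $1-\delta$,
\begin{equation}
\label{eq:pred}
\int\big(|\hat q-s|^2\wedge b^2\big)\,d\bar\nu\,\le\,8\|\hat q-s\|_N^2+10\varepsilon^2+\frac{4b^2\log(M/\delta)}N .
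\end{equation}
\end{thm}

Integrating over $\delta$ gives the corresponding bounds in expectation.
For a finite class we take $\varepsilon=0$.
For a network with $p$ bounded parameters on which it depends in a uniformly Lipschitz way, $\log M$ is of order $p\log(1/\varepsilon)$.

\begin{rmk}
Theorem \ref{thm:transfer} is not limited to the square loss.
Consider $M$ candidate potentials $V$, one of which is $U$, and let $\hat V$ maximize the recovery likelihood $\prod_k\pi^V_{Y_k}(X_k)$ of \cite{GSPWK21}.
Let $B_V(y)\coloneqq\int(d\pi^V_y/d\pi_y)^{1/2}d\pi_y$ be the Hellinger affinity.
The function $(d\pi^V_y/d\pi_y)^{1/2}/B_V(y)$ is admissible.
Markov's inequality and a union bound therefore give $-\sum_k\log B_{\hat V}(Y_k)\le\theta^{-1}(\log(M/\delta)+\cS/2)$ with probability at least $1-\delta$.
\end{rmk}

\subsection{Proofs of Theorems \ref{thm:transfer}~\&~\ref{thm:ls}}
The proofs use two lemmas. The first contains the main idea.

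\begin{lemma}
\label{lem:op}
Let Assumption \ref{ass:main} hold, let $P$ be one of the kernels $P_k$, and let $e$ be admissible.
Put $\Phi(x)\coloneqq\int e(x,y)^\theta\,\Gamma(x,y)\,dy$.
Then, for every measurable $g\ge0$,
\[
\|\Phi\cdot Pg\|_{L^2(\pi)}\,\le\,\|g\|_{L^2(\pi)} .
\]
\end{lemma}
\begin{proof}
By monotone convergence we may assume that $g$ is bounded.
Let $r\coloneqq1+\tau/(2c)$, so that $2\theta+1/r=1$.
For $\eta>0$ the function $F\coloneqq\log(P(g^2)+\eta)$ is bounded, and \eqref{eq:harnack} gives
\[
\big(Pg(x)\big)^2\,\le\,\exp\Big(\inf_{x'}\big\{F(x')+|x-x'|^2/\tau\big\}\Big).
\]
Apply Theorem \ref{thm:BGL} to the measure $\pi_y$ with $t=\tau/2$, and let $\eta\to0$.
We obtain, for every $y$,
\begin{equation}
\label{eq:local}
\big\|(Pg)^2\big\|_{L^r(\pi_y)}\,\le\,\int P(g^2)\,d\pi_y .
\end{equation}
We now use Jensen's inequality with \eqref{eq:disint}, then H\"older's inequality, and then admissibility with \eqref{eq:local}:
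\[
\begin{aligned}
\int\Phi^2(Pg)^2\,d\pi\,&\le\,\iint e(x,y)^{2\theta}\big(Pg(x)\big)^2\,\pi_y(dx)\,\pi^\Gamma(y)\,dy\\
&\le\,\int\Big(\int e(x,y)\,\pi_y(dx)\Big)^{2\theta}\big\|(Pg)^2\big\|_{L^r(\pi_y)}\,\pi^\Gamma(y)\,dy\\
&\le\,\iint P(g^2)\,d\pi_y\,\pi^\Gamma(y)\,dy .
\end{aligned}
\]
By \eqref{eq:disint} and invariance, the last expression equals $\int P(g^2)\,d\pi=\int g^2\,d\pi$.
\end{proof}

\begin{lemma}
\label{lem:mart}
Let $W_1,\ldots,W_N\in[0,1]$ be adapted to $(\G_k)$, and let $u>0$.
With probability at least $1-e^{-u}$, we have $\sum_k\E[W_k\mid\G_{k-1}]\le2\sum_kW_k+2u$.
\end{lemma}
\begin{proof}
Since $e^{-w}\le1-w/2$ on $[0,1]$, the process $\exp\sum_{k\le n}(\frac12\E[W_k\mid\G_{k-1}]-W_k)$ is a supermartingale.
Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Let $\Phi_k$ be associated with $e_k$ as in Lemma \ref{lem:op}, and write $T_kg\coloneqq\Phi_k\cdot P_kg$.
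Integrating out the $Y_k$ and using the Markov property, the expectation in the theorem equals
\[
\E\left[\sqrt{\frac{f_{N+1}(X_{N+1})}{f_1(X_1)}}\,\prod_{k=1}^N\Phi_k(X_k)\right]\,=\,\int\sqrt{f_1}\;T_1\cdots T_N\sqrt{f_{N+1}}\;d\pi .
\]
Both square roots have norm one in $L^2(\pi)$.
The Cauchy--Schwarz inequality and $N$ applications of Lemma \ref{lem:op} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ls}]
Identify $\zeta$ with the sequence $(\zeta(X_k,Y_k))_k$, and put
\[
\ell\,\coloneqq\,\frac v\theta\cdot\frac{\log(2M^2/\delta)+\cS_+}N .
\]
For any vector field $w$, the function $\exp\big(w(y)\cdot\zeta/(8v)-|w(y)|^2/(128v)\big)$ is admissible by \eqref{eq:subg}.
Apply Theorem \ref{thm:transfer}, Markov's inequality, and a union bound.
With probability at least $1-\delta/2$, every difference $w$ of two elements of the net satisfies
\begin{equation}
\label{eq:selfnorm}
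\langle w,\zeta\rangle_N\,\le\,\tfrac1{16}\|w\|_N^2+8\ell .
\end{equation}
Next, take $a=G/\sqrt{2v}$ in \eqref{eq:subg} and average over a standard Gaussian vector $G$.
This shows that $2^{-d/2}\exp(|\zeta|^2/(4v))$ is admissible.
Hence, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:zeta}
\|\zeta\|_N^2\,\le\,2dv+4\ell .
\end{equation}
Suppose that both events occur, and let $q\in\F$.
There is a difference $w$ of net elements with $|\hat q-q-w|\le2\varepsilon$ everywhere.
By the definition of $\hat q$ and \eqref{eq:selfnorm},
\[
\begin{aligned}
\|\hat q-s\|_N^2\,&\le\,\|q-s\|_N^2+2\langle\hat q-q,\zeta\rangle_N\\
&\le\,\|q-s\|_N^2+\tfrac38\big(\|\hat q-s\|_N^2+\|q-s\|_N^2+4\varepsilon^2\big)+16\ell+4\varepsilon\|\zeta\|_N .
\end{aligned}
\]
By \eqref{eq:zeta}, the last term is at most $4\varepsilon\sqrt{2dv}+4\varepsilon^2+4\ell$.
Rearranging gives \eqref{eq:oracle}.

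For \eqref{eq:pred}, apply Lemma \ref{lem:mart} to $W_k=(|\tilde q-s|^2(Y_k)\wedge b^2)/b^2$ for each $\tilde q$ in the net, with $u=\log(M/\delta)$.
Then choose $\tilde q$ within $\varepsilon$ of $\hat q$, and use
\[
|\hat q-s|^2\wedge b^2\le2\big(|\tilde q-s|^2\wedge b^2\big)+2\varepsilon^2,\qquad\|\tilde q-s\|_N^2\le2\|\hat q-s\|_N^2+2\varepsilon^2 .\qedhere
\]
\end{proof}

\begin{rmk}
\label{rmk:periodic}
Both theorems have a periodic version.
Suppose that $D=d$, that $U$ and the elements of $\F$ are $\Z^d$-periodic, and that the $P_k$ commute with integer shifts.
Suppose also that $\Gamma$, $Z$, and the $e_k$ are unchanged when $x$ and $y$ are shifted by the same integer vector.
Normalize $\pi$ on the cell $[0,1)^d$, and let $f_k$ be the density of $X_k$ modulo $\Z^d$.
The posteriors are still measures on $\R^d$.
For shift-invariant integrands, \eqref{eq:disint} holds with $x$ restricted to the cell on the left and $y$ restricted to the cell on the right.
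The proofs above, applied to periodic $g$, are then unchanged.
\end{rmk}

\section{Application to Langevin dynamics}
\label{sec:langevin}
\subsection{Statement of main result}
We consider the overdamped and underdamped Langevin equations on $\R^d$,
\begin{align}
dx_t\,&=\,-\nabla U(x_t)\,dt+\sqrt2\,dW_t,\label{eq:over}\\
dx_t\,&=\,p_t\,dt,\qquad dp_t\,=\,-\nabla U(x_t)\,dt-\gamma p_t\,dt+\sqrt{2\gamma}\,dW_t .\label{eq:under}
\end{align}

\begin{ass}
\label{ass:langevin}
The potential $U$ is $C^2$, and $\nabla^2U\succeq-KI$ for some $K\ge0$.
The position is observed at deterministic times $t_1<\cdots<t_N$ with $t_{k+1}-t_k\ge\Delta$, and $Y_k=x_{t_k}+\sigma\xi_k$.
We set $t_{N+1}=t_N+\Delta$.
\end{ass}

The observation times need not be known.
In the case of \eqref{eq:under} the momenta are not observed, and $\cS$ is the dissipation of the pair $(x,p)$.

\begin{thm}
\label{thm:dsm}
Let Assumption \ref{ass:langevin} hold, and define $\varrho$ in one of the following two cases.
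\begin{enumerate}[(i)]
\item The data come from \eqref{eq:over}, $K\sigma^2<1$, and
\[
\varrho\,\coloneqq\,\frac1{(1-K\sigma^2)^2}\left(\frac1{\sigma^2}+\frac1\Delta\right).
\]
\item The data come from \eqref{eq:under}, $e^{-U}$ is integrable, $\nabla^2U\preceq KI$, $K\sigma^2\le1/2$, and
\[
\varrho\,\coloneqq\,\frac1{\gamma t_*}\left(\frac1{\sigma^2}+\frac1{t_*^2}\right),\qquad t_*\coloneqq\min\{\Delta,\gamma^{-1},K^{-1/2}\}.
\]
\end{enumerate}
Let $\hat q$ be a denoising score matching estimator over a finite class $\F$.
For a universal constant $C$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:dsm}
\|\hat q-s_\sigma\|_N^2\,\le\,3\min_{q\in\F}\|q-s_\sigma\|_N^2+C\varrho\,\frac{\log(2|\F|/\delta)+\cS_+}N .
\end{equation}
More generally, Theorem \ref{thm:ls} applies with $s=s_\sigma$, $v=\sigma^{-2}(1-K\sigma^2)^{-1}$, and $v/\theta\le C\varrho$.
\end{thm}

The factor $\sigma^{-2}$ is the variance of each coordinate of the response, and is present for independent samples too.
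Suppose that $K\sigma^2\le1/2$.
In case (i), $\varrho$ is then of order $\sigma^{-2}$ as soon as $\Delta\ge\sigma^2$.
In other words, a snapshot is worth an independent sample once the process has had time to diffuse across one noise length.
The time it needs to cross a barrier plays no role.
The same holds in case (ii) when $\gamma=\sqrt K$ and $\Delta\ge1/\gamma$.

\begin{rmk}
The dissipation cannot be removed from \eqref{eq:dsm}.
Take $d=1$, $U(x)=ax$ with $a\ne0$, $t_k=k\Delta$, a Gaussian start, and $\F=\{0,-a\}$.
Then $s_\sigma\equiv-a$, but $\hat q=0$ with probability tending to one, so the error is $a^2$.
Here $\cS=(1+o(1))a^2N\Delta$ in probability, so \eqref{eq:dsm} is tight up to a constant when $\Delta\le\sigma^2$.
\end{rmk}

\subsection{Proof of Theorem \ref{thm:dsm}}
\begin{proof}
We verify the hypotheses of Theorem \ref{thm:ls} for the response $Z=(x-y)/\sigma^2$.
On the data it equals $-\xi_k/\sigma$, and its posterior mean is $s_\sigma$ by \eqref{eq:tweedie}.
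Put $c\coloneqq\sigma^2/(1-K\sigma^2)$.

(i) Take $X_k=x_{t_k}$.
The posterior has potential $U(x)+|x-y|^2/(2\sigma^2)$, whose Hessian is at least $c^{-1}I$.
Theorem \ref{thm:lsi}(i,iii) gives Assumption \ref{ass:main}(i), and \eqref{eq:subg} with $v=c/\sigma^4$.
Theorem \ref{thm:wang} gives \eqref{eq:harnack} with $1/\tau=K+1/(2\Delta)$.
Therefore
\[
\frac v\theta\,=\,\frac{2c}{\sigma^4}\left(1+\frac{2c}\tau\right)\,=\,\frac2{(1-K\sigma^2)^2}\left(\frac{1+K\sigma^2}{\sigma^2}+\frac1\Delta\right)\,\le\,4\varrho .
\]

(ii) Take $X_k=(x_{t_k},\sigma p_{t_k})\in\R^{2d}$.
The invariant measure is the product of $e^{-U}dx$ and $\mathcal N(0,\sigma^2I)$.
The posterior is the product of the posterior in (i) and the same Gaussian, so $c$ and $v$ are as before.

To prove \eqref{eq:harnack} we use a coupling by change of measure, as in \cite{GW12}.
Let $(x'_t,p'_t)$ solve \eqref{eq:under} from $(x',p')$, and let $(x,p)$ be another starting point.
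Let $r(t)$ be the cubic polynomial with $r(0)=x-x'$, $\dot r(0)=p-p'$, and $r(t_*)=\dot r(t_*)=0$.
On $[0,t_*]$, its $j$th derivative is bounded by $Ct_*^{-j}(|x-x'|+t_*|p-p'|)$.
The process $(x'_t+r(t),\,p'_t+\dot r(t))$ starts at $(x,p)$ and meets $(x'_t,p'_t)$ at time $t_*$.
It solves \eqref{eq:under} with the additional force
\[
u_t\,=\,\ddot r+\gamma\dot r+\nabla U(x'_t+r)-\nabla U(x'_t),\qquad|u_t|\,\le\,Ct_*^{-2}\big(|x-x'|+t_*|p-p'|\big).
\]
Let $R$ be the Girsanov density which removes this force.
Then $P_{t_*}g(x,p)=\E[R\,g(x'_{t_*},p'_{t_*})]$.
By the Cauchy--Schwarz inequality and \eqref{eq:girsanov},
\[
\big(P_{t_*}g(x,p)\big)^2\,\le\,P_{t_*}(g^2)(x',p')\exp\left(\frac C{\gamma t_*}\Big(\frac{|x-x'|^2}{t_*^2}+|p-p'|^2\Big)\right).
\]
The same holds for $t\ge t_*$, by applying this to $P_{t-t_*}g$ and using Jensen's inequality.
In the coordinates $(x,\sigma p)$, this is \eqref{eq:harnack} with $1/\tau=C\varrho$.
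Since $c\le2\sigma^2$ and $\gamma t_*\le1$, we get $v/\theta\le4/\sigma^2+16/\tau\le C\varrho$.
\end{proof}

\section{Learning a force field at low temperature}
\label{sec:force}
\subsection{Statement of main result}
We now estimate the force $-\nabla U$ itself, in the periodic setting used in \cite{GR22}.
For $\alpha\ge1$ and $\Lambda\ge1$, let $\mathcal U(\alpha,\Lambda)$ be the set of $\Z^d$-periodic potentials $U$ such that $\nabla U$ has continuous derivatives of orders $0,\ldots,\lfloor\alpha\rfloor$, all bounded by $\Lambda$ in operator norm.
If $\alpha$ is not an integer, we also require the highest derivative to be $(\alpha-\lfloor\alpha\rfloor)$-H\"older with constant $\Lambda$.

The parameter $\Lambda$ is an inverse temperature.
The class contains potentials with barriers of height proportional to $\Lambda$, so any bound that passes through the spectral gap has constants exponential in $\Lambda$.

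\begin{ass}
\label{ass:torus}
The process \eqref{eq:over}, with $U\in\mathcal U(\alpha,\Lambda)$, starts at an arbitrary point $x_0$ at time $t_0=0$.
The data are $X_k=x_{t_k}$ modulo $\Z^d$, for $1\le k\le N$, at deterministic times with $t_k-t_{k-1}\ge\Delta$.
\end{ass}

Define the minimax risk and the bandwidth by
\[
\mathcal R\,\coloneqq\,\inf_{\hat s}\,\sup_{U,\,x_0,\,(t_k)}\E\left[\frac1N\sum_{k=1}^N|\hat s+\nabla U|^2(X_k)\right],
\]
\[
h\,\coloneqq\,\max\left\{(\Lambda^2N)^{-\frac1{2\alpha+d+2}},\,(\Lambda^2N\Delta)^{-\frac1{2\alpha+d}}\right\},
\]
where the supremum is over all instances of Assumption \ref{ass:torus}.
In this section, constants depend only on $\alpha$ and $d$.

\begin{thm}
\label{thm:minimax}
There are $c_0,C>0$ such that, whenever $\Lambda h\le c_0$,
\[
C^{-1}\Lambda^2h^{2\alpha}\,\le\,\mathcal R\,\le\,C\Lambda^2h^{2\alpha}.
\]
The upper bound is attained by denoising score matching at noise level $h$.
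It also holds when the squared error is integrated against $N^{-1}\sum_k\Law(x_{t_k}\mid x_{t_{k-1}})$.
\end{thm}

Written out, the theorem says that
\[
\mathcal R\,\asymp\,\Lambda^{\frac{2d+4}{2\alpha+d+2}}N^{-\frac{2\alpha}{2\alpha+d+2}}\,+\,\Lambda^{\frac{2d}{2\alpha+d}}(N\Delta)^{-\frac{2\alpha}{2\alpha+d}}
\]
once $N\ge C\Lambda^{2\alpha+d}$ and $N\Delta\ge C\Lambda^{2\alpha+d-2}$.
The two exponents are the classical ones for independent samples and for continuous observation.
What is new is that they are attained after a polynomial number of snapshots, long before the process has mixed, and with the optimal dependence on $\Lambda$.
The lower bound uses the supremum over observation times, while the upper bound holds for all of them.

\subsection{Proof of Theorem \ref{thm:minimax}}
We first show that the smoothed score determines the force locally.

\begin{lemma}
\label{lem:stable}
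Let $U,V\in\mathcal U(\alpha,\Lambda)$, and let $\Lambda h\le c_0$ with $c_0$ sufficiently small.
Then
\begin{enumerate}[(i)]
\item $\|s^V_h-s^U_h\|_\infty\le C\|\nabla V-\nabla U\|_\infty$, and
\item $|\nabla V-\nabla U|^2(x)\le C\,\E|s^V_h-s^U_h|^2(x+h\xi)+C\Lambda^2h^{2\alpha}$ for every $x$, where $\xi$ is standard Gaussian.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi=V-U$ and $U_z=U+z\varphi$ for $z\in[0,1]$.
Under the posterior for $U_z$ given $y$, write the state as $y+h\eta$.
The density of $\eta$ relative to the standard Gaussian is proportional to $\exp(U_z(y)-U_z(y+h\eta))$.
The exponent is at most $\Lambda h|\eta|$ in absolute value, so this density differs from one by at most $C\Lambda h\,e^{2|\eta|}$.
Define the linear operator
\[
\A\psi(y)\,\coloneqq\,\int_0^1\Cov_{z,y}\left(\eta,\,\frac{\psi(y+h\eta)-\psi(y)}h\right)dz .
\]
Differentiating \eqref{eq:tweedie} in $z$ gives $s^U_h-s^V_h=\A\varphi$.
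Let $\A_0$ be the same operator with $\eta$ standard Gaussian.
Integration by parts gives $\A_0\psi(y)=\E\nabla\psi(y+h\xi)$.

Fix $x$, and suppose that $|\nabla\psi(x+hu)|\le a(1+|u|)^\alpha$ for all $u$.
At $y=x+hu$, the difference quotient above is at most $a|\eta|(1+|u|+|\eta|)^\alpha$.
The bound on the density of $\eta$ then yields
\begin{equation}
\label{eq:A}
|\A\psi(x+hu)|\le Ca(1+|u|)^\alpha,\qquad|(\A-\A_0)\psi(x+hu)|\le C\Lambda h\,a(1+|u|)^\alpha .
\end{equation}
Taking $\psi=\varphi$, $a=\|\nabla\varphi\|_\infty$, and $u=0$ proves (i).

For (ii), let $T$ be the Taylor polynomial of $\varphi$ at $x$ of degree $\lceil\alpha\rceil$.
Then $|\nabla(\varphi-T)(x+hu)|\le C\Lambda h^\alpha|u|^\alpha$.
Let $a$ be the sum of the norms of the coefficients of the polynomial $u\mapsto\nabla T(x+hu)$, which has degree less than $\alpha$.
Thus $|\nabla\varphi(x)|\le a$ and $|\nabla T(x+hu)|\le a(1+|u|)^\alpha$.
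Write $\|F\|_*^2\coloneqq\E|F(x+h\xi)|^2$.
Gaussian convolution preserves the top-degree part of a polynomial, so it is invertible on the finite-dimensional space of polynomials of degree less than $\alpha$.
Hence $a\le C\|\A_0T\|_*$.
By \eqref{eq:A},
\[
\begin{aligned}
a\,&\le\,C\big(\|\A\varphi\|_*+\|\A(\varphi-T)\|_*+\|(\A-\A_0)T\|_*\big)\\
&\le\,C\|\A\varphi\|_*+C\Lambda h^\alpha+C\Lambda h\,a .
\end{aligned}
\]
For small $c_0$ the last term is at most $a/2$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
We take $c_0\le1/2$, so that $h\le1/2$ and $\Lambda h^2\le1/2$.
By the definition of $h$,
\begin{equation}
\label{eq:h}
\max\left\{\frac{h^{-d-2}}N,\,\frac{h^{-d}}{N\Delta}\right\}\,=\,\Lambda^2h^{2\alpha}.
\end{equation}

\emph{Upper bound.}
The unit ball of $C^\alpha$ on the torus has $\varepsilon$-entropy at most $C\varepsilon^{-d/\alpha}$ in the supremum norm \cite{KT59}.
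So there is a set $\mathcal V\subset\mathcal U(\alpha,\Lambda)$ with $\log|\mathcal V|\le Ch^{-d}$ whose gradients form a $\Lambda h^\alpha$-net for the gradients in the class.
Discard the first $n_0\coloneqq\lfloor Nh^{2\alpha}\rfloor\le N/2$ snapshots.
On the rest, let $s^{\hat V}_h$ be a denoising score matching estimator over $\{s^V_h:V\in\mathcal V\}$ at noise level $h$.
Set $\hat s\coloneqq-\nabla\hat V$.
The discarded snapshots contribute at most $4\Lambda^2h^{2\alpha}$ to the risk.

We next bound the dissipation.
By \eqref{eq:h}, the first retained snapshot is taken at a time $t\ge N\Delta h^{2\alpha}\ge\Lambda^{-2}h^{-d}\ge\Lambda^{-1}$.
Apply Theorem \ref{thm:wang} with $K=\Lambda$ to a periodic $g$, with $x_0$ and $x'$ in the unit cell, and integrate $x'$ against $\pi$.
This gives $(P_tg(x_0))^2\le e^{2d\Lambda}\int g^2\,d\pi$.
The density $f$ of that snapshot therefore satisfies $\int f\log f\,d\pi\le\log\int f^2\,d\pi\le2d\Lambda$.
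By \eqref{eq:S}, $\E[\cS_+]\le Ch^{-d}$.

Now apply Theorem \ref{thm:dsm}(i) in the periodic form of Remark \ref{rmk:periodic}.
By Lemma \ref{lem:stable}(i), the approximation term is at most $C\Lambda^2h^{2\alpha}$, and $|s^V_h-s^U_h|\le b\coloneqq C\Lambda$ for all $V\in\mathcal V$.
Use \eqref{eq:pred} with this $b$, and with $\G_k$ generated by the whole trajectory and the first $k$ noise vectors.
Writing $\xi$ for a fresh Gaussian vector, we obtain
\[
\E\left[\frac1N\sum_{k>n_0}|s^{\hat V}_h-s^U_h|^2(X_k+h\xi)\right]\le C\Lambda^2h^{2\alpha}+C\left(\frac1{h^2}+\frac1\Delta+\Lambda^2\right)\frac{h^{-d}}N .
\]
By \eqref{eq:h} and $\Lambda\le1/h$, the right side is at most $C\Lambda^2h^{2\alpha}$.
Lemma \ref{lem:stable}(ii) gives the upper bound on $\mathcal R$.
For the last assertion of the theorem, apply Lemma \ref{lem:mart} to $W_k=|\nabla V-\nabla U|^2(X_k)/(4\Lambda^2)$ and take a union bound over $\mathcal V$.
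This costs a further $C\Lambda^2h^{-d}/N\le C\Lambda^2h^{2\alpha}$.

\emph{Lower bound.}
Let $m=\lceil1/h\rceil$, and fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|,|\nabla\chi|\le1$.
Let $a\coloneqq\kappa\Lambda m^{-\alpha}\le1$, where $\kappa$ is a small constant.
For $\omega\in\{0,1\}^{m^d}$, define on the unit cell
\[
U_\omega(x)\,\coloneqq\,\frac am\sum_{j\in\{0,\ldots,m-1\}^d}\omega_j\,\chi(mx-j).
\]
For small $\kappa$ these potentials lie in $\mathcal U(\alpha,\Lambda)$.
By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy09}, there is a set $\Omega$ of at least $2^{m^d/8}$ vectors $\omega$ at pairwise Hamming distance at least $m^d/8$.
We take $x_0=0$, and choose the observation times according to which term attains the maximum in \eqref{eq:h}.

If the second term does, take $t_k=k\Delta$.
By \eqref{eq:girsanov}, the relative entropy of the data under $U_\omega$, with respect to the data under $U=0$, is at most $N\Delta a^2/4\le\kappa^2m^d$.
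If the first term does, take $t_k=k\Delta'$ with $\Delta'\ge\Delta$ large.
As $\Delta'\to\infty$, the law of the data converges in total variation to that of $N$ independent samples from the Gibbs measure of $U_\omega$.
The relative entropy of this limit with respect to the uniform law is at most $CNa^2/m^2\le C\kappa^2m^d$.
In both cases Fano's inequality applies.
For small $\kappa$ and $c_0$, and large $\Delta'$, every estimator of a uniformly random $\omega\in\Omega$ errs with probability at least $1/2$.

It remains to show that the alternatives are separated along the trajectory.
Fix distinct $\omega,\omega'\in\Omega$, and let $f\coloneqq|\nabla U_\omega-\nabla U_{\omega'}|^2/a^2$.
Then $0\le f\le1$, and the integral of $f$ over the cell is at least a constant $c_1>0$.
Let $P^\omega_t$ and $P^0_t$ be the semigroups for $U_\omega$ and for $U=0$.
The heat kernel on the torus is bounded below at time one, and $(P_1^0f)^2\le e^{1/2}P_1^\omega f$ by \eqref{eq:girsanov}.
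Hence $P^\omega_tf\ge c_2>0$ for all $t\ge1$, and so $P^\omega_t(e^{-f})\le e^{-c_2/2}$.

Split the indices into residue classes modulo $l\coloneqq\lceil1/\Delta\rceil$.
Each class has at least $n\coloneqq\lfloor N/l\rfloor$ elements, whose times are at least one apart.
Jensen's inequality over the classes and the Markov property give
\[
\E_\omega\exp\Big(-\frac1l\sum_kf(X_k)\Big)\,\le\,e^{-c_2(n-1)/2}.
\]
Thus $\sum_kf(X_k)\ge c_2l(n-1)/4$, except with probability $e^{-c_2(n-1)/4}$.
By \eqref{eq:h}, we have $N/l\ge\frac12\min\{N,N\Delta\}\ge\frac12c_0^{-2}h^{-d}$.
For small $c_0$ we may therefore take a union bound over the at most $2^{m^d}$ values of $\omega'$.
With probability at least $0.9$ under $U_\omega$, we get $N^{-1}\sum_k|\nabla U_\omega-\nabla U_{\omega'}|^2(X_k)\ge c_3a^2$ for all $\omega'\ne\omega$.

Given $\hat s$, estimate $\omega$ by the index whose force is closest to $\hat s$ in this empirical distance.
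With probability at least $0.4$, this estimate is wrong and the separation holds.
The loss of $\hat s$ is then at least $c_3a^2/4$.
Hence $\mathcal R\ge c_3a^2/10\ge C^{-1}\Lambda^2h^{2\alpha}$.
\end{proof}

\section{Learning scores at large noise levels}
\label{sec:large}
\subsection{Statement of main result}
When $K\sigma^2>1$, the added noise can carry a point across a barrier more easily than the dynamics can.
The score at such a point depends on the relative weights of two wells, which a trajectory confined to one of them does not reveal.
We now find the exact cost of this effect.

Fix $d\ge1$, $K,\sigma,\Delta>0$, and an integer $M\ge2$.
Let $\mathcal U$ range over families of at most $M$ potentials on $\R^d$, each of which is $C^2$, satisfies $\nabla^2U\succeq-KI$, and has $e^{-U}$ integrable.
Let the stationary solution of \eqref{eq:over} be observed at the times $t_k=k\Delta$, and define
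\[
\mathcal R_N\,\coloneqq\,\sup_{\mathcal U}\,\inf_{\hat q}\,\max_{U\in\mathcal U}\,\E\left[\frac1N\sum_{k=1}^N\big(|\hat q-s^U_\sigma|^2(Y_k)\wedge1\big)\right].
\]
The estimator may use $\mathcal U$, the snapshots, the noise vectors, and additional randomness.

\begin{thm}
\label{thm:threshold}
As $N\to\infty$,
\[
\mathcal R_N\,=\,N^{-\min\{1,\,1/(K\sigma^2)\}+o(1)} .
\]
\end{thm}

\begin{rmk}
For independent samples, the conclusion of Theorem \ref{thm:transfer} holds trivially with $\theta=1$.
The upper bound below, with $\rho^2=2\log N$, then gives $N^{-1+o(1)}$ at every noise level.
The slower rate in Theorem \ref{thm:threshold} is therefore caused by metastability.
\end{rmk}

\subsection{Proof of Theorem \ref{thm:threshold}}
\begin{proof}
\emph{Upper bound.}
By stationarity, $\cS=0$.
If $K\sigma^2<1$, Theorem \ref{thm:dsm} gives $\mathcal R_N=O(1/N)$.
Suppose then that $K\sigma^2\ge1$, and let $\rho^2\coloneqq2\log N/(K\sigma^2)$.
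We truncate the noise.
Let $\xi'_k=\xi_k$ if $|\xi_k|\le\rho$, and otherwise draw $\xi'_k$ from the standard Gaussian conditioned on the ball of radius $\rho$.
For the corruption $Y'_k=X_k+\sigma\xi'_k$, the posterior has potential $U(x)+|x-y|^2/(2\sigma^2)$ on the ball $|x-y|\le\sigma\rho$.

Adding $\frac12(K-\sigma^{-2}+(\sigma\rho)^{-2})|x-y|^2$ to this potential makes its Hessian at least $(\sigma\rho)^{-2}I$.
The added term has oscillation $(K\sigma^2-1)\rho^2/2+1/2$ on the ball.
By Theorem \ref{thm:lsi}(i,ii), Assumption \ref{ass:main}(i) holds with
\[
c\,=\,\sigma^2\rho^2\exp\big((K\sigma^2-1)\rho^2/2+1/2\big)\,=\,N^{1-1/(K\sigma^2)+o(1)} .
\]
As before, $1/\tau=K+1/(2\Delta)$.
The response $(x-y)/\sigma^2$ is now bounded by $\rho/\sigma$, so Hoeffding's lemma gives \eqref{eq:subg} with $v=\rho^2/\sigma^2$.
Thus $v/(\theta N)=N^{-1/(K\sigma^2)+o(1)}$.

Let $s'$ be the regression function for the truncated corruption.
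Let $X\sim\pi$, $Y=X+\sigma\xi$, and $G=\{|\xi|\le\rho\}$.
Then $\sigma s_\sigma(Y)=-\E[\xi\mid Y]$ and $\sigma s'(Y)=-\E[\xi\mid Y,G]$, so that
\[
\sigma(s'-s_\sigma)(Y)\,=\,\E\big[(\xi+\sigma s'(Y))\,1_{G^c}\mid Y\big].
\]
On $G^c$ we have $|\xi+\sigma s'(Y)|\le2|\xi|$.
For large $N$ we have $\pr[G]\ge1/2$, and $Y'_k$ has the law of $Y$ given $G$.
Therefore
\[
\E|s'-s_\sigma|^2(Y'_k)\,\le\,8\sigma^{-2}\,\E\big[|\xi|^21_{G^c}\big]\,=\,N^{-1/(K\sigma^2)+o(1)} .
\]
Let $\hat q$ be the least squares estimator over $\{s^V_\sigma:V\in\mathcal U\}$ for the truncated corruption.
By \eqref{eq:oracle} and the triangle inequality, its expected mean squared error at the points $Y'_k$ is at most $N^{-1/(K\sigma^2)+o(1)}$.
Replacing $Y'_k$ by $Y_k$ changes the expected truncated loss by at most $\pr[G^c]$, which is of the same order.
All of these bounds are uniform in $\mathcal U$.

\emph{Lower bound.}
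It suffices to treat $d=1$, since we may add the same quadratic potential in the other coordinates.
Consider two potentials, with scores $s^0,s^1$ at noise level $\sigma$, and let $\pr_0,\pr_1$ be the laws of the snapshots.
By the triangle inequality, the sum of the two risks of any estimator is at least
\begin{equation}
\label{eq:lecam}
\frac1{2N}\sum_{k=1}^N\int\E_\xi\big[|s^1-s^0|^2(X_k+\sigma\xi)\wedge1\big]\,d(\pr_0\wedge\pr_1).
\end{equation}
For the potentials $x^2/2$ and $(x-\mu)^2/2$, the scores differ by $\mu/(1+\sigma^2)$, and $\KL(\pr_0\|\pr_1)\le\mu^2(1/2+N\Delta/4)$ by \eqref{eq:girsanov}.
Taking $\mu$ to be a small multiple of $N^{-1/2}$ shows that $\mathcal R_N$ is at least of order $1/N$.

Now suppose that $K\sigma^2>1$, and fix $K'\in(\sigma^{-2},K)$.
Choose $\beta\in(0,1/4]$ and a smooth nondecreasing $\psi$ which equals $0$ on $(-\infty,-1]$, equals $\beta$ on $[1,\infty)$, and has $|\psi''|\le K-K'$.
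Define $R>2$ by $\exp(K'(R-2)^2/2)=N$, and consider the double wells
\[
U_0(x)\,=\,-\tfrac12K'x^2+A\,(|x|-R)_+^3,\qquad U_1\,=\,U_0+\psi .
\]
Both are $C^2$, with second derivative at least $-K$.
Let $\pi^0,\pi^1$ be their Gibbs measures.
As $A\to\infty$, these measures and their posteriors concentrate on $[-R,R]$.
We fix $A=A(R)$ so large that $\pi^0(|x|>R+1)\le1/4$, and that both posterior means are bounded by $R+1$ for $|y|\le1$.
By \eqref{eq:tweedie},
\begin{equation}
\label{eq:supdiff}
|s^1-s^0|\,\le\,2(R+1)/\sigma^2\qquad\text{on }[-1,1].
\end{equation}

The two models are hard to distinguish.
Comparing $[-1,1]$ with $[R-1,R]$ gives
\[
\pi^0([-1,1])\,\le\,2e^{K'/2}e^{-K'(R-1)^2/2}\,=\,o(1/N).
\]
Also $\KL(\pi^0\|\pi^1)\le\beta$.
By \eqref{eq:girsanov},
\[
\KL(\pr_0\|\pr_1)\,\le\,\beta+\frac{N\Delta}4\int|\psi'|^2\,d\pi^0\,\le\,\frac14+o(1).
\]
By Pinsker's inequality, for large $N$ the measure $\pr_0\wedge\pr_1$ has mass at least $1/2$.
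It therefore gives mass at least $1/4$ to each event $\{|X_k|\le R+1\}$.

The two scores are nevertheless different near the barrier.
Let $\lambda_R$ be the posterior for $U_0$ at $y=0$.
It is symmetric, and on $[-R,R]$ its density is proportional to $\exp((K'-\sigma^{-2})x^2/2)\ge1$.
So the mass it gives to any fixed interval tends to zero as $R\to\infty$, and $\int e^{x/\sigma^2}d\lambda_R\to\infty$.
The posterior at $y$ is proportional to $e^{xy/\sigma^2}\lambda_R(dx)$.
Hence $\pi^0_1([1,\infty))\to1$ and, by symmetry, $\pi^0_{-1}((-\infty,-1])\to1$.
Since $(s^1-s^0)(y)=\frac d{dy}\log\int e^{-\psi}d\pi^0_y$, it follows that
\[
\int_{-1}^1(s^1-s^0)\,dy\,\longrightarrow\,-\beta .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:supdiff}, $\int_{-1}^1(|s^1-s^0|^2\wedge1)\,dy$ is at least of order $R^{-2}$.

Finally, for $|x|\le R+1$, the density of $x+\sigma\xi$ on $[-1,1]$ is at least $(2\pi\sigma^2)^{-1/2}e^{-(R+2)^2/(2\sigma^2)}$.
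Thus \eqref{eq:lecam} is at least a constant multiple of
\[
R^{-2}e^{-(R+2)^2/(2\sigma^2)}\,=\,N^{-1/(K'\sigma^2)+o(1)} .
\]
Letting $K'\uparrow K$ completes the proof.
\end{proof}

\section{Discussion}
The time scale which governs denoising score matching is the relaxation time of the posteriors $\pi_y$, rather than that of $\pi$.
Below the noise level $K^{-1/2}$ the posteriors are strongly log-concave, and a metastable trajectory teaches the score, in the region it visits, at the rate of independent samples.
This is enough to estimate the force field at the minimax rate.
Above that noise level the score carries information about the weights of the wells, and in the worst case every estimator is polynomially slower.
For a diffusion model trained on an unmixed simulation, the theorems thus identify the noise levels at which dependence in the data is harmless.

Several questions are not settled here.
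Theorem \ref{thm:threshold} is for fixed dimension, and we do not know the rate above the threshold when $d$ grows with $N$.
Our results allow unobserved coordinates only if the posterior on the full state satisfies a logarithmic Sobolev inequality, so they do not cover coarse-grained data with slow hidden variables.
A discretized sampler with a biased invariant measure is covered only if Assumption \ref{ass:main} can be checked for that measure.
Finally, the guarantees are statistical, and do not address the cost of minimizing the empirical loss.

\appendix
\section{Some notes on functional inequalities}
\label{sec:app}
A probability measure $\mu$ on $\R^D$ satisfies the \emph{logarithmic Sobolev inequality with constant $c$} if, for all bounded Lipschitz $g$,
\begin{equation}
\label{eq:lsi}
\Ent_\mu(g^2)\,\coloneqq\,\int g^2\log\frac{g^2}{\int g^2\,d\mu}\,d\mu\,\le\,2c\int|\nabla g|^2\,d\mu .
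\end{equation}
The next three facts are due, respectively, to Bakry \&~\'Emery, to Holley \&~Stroock, and to Herbst.
See \cite[Chapter 5]{BGL14}, and \cite{BL00} for the version of (i) on a convex set.

\begin{thm}
\label{thm:lsi}
\leavevmode
\begin{enumerate}[(i)]
\item If $\mu\propto e^{-W}dx$ on an open convex set, and $\nabla^2W\succeq c^{-1}I$ there, then \eqref{eq:lsi} holds.
\item If $\mu$ satisfies \eqref{eq:lsi} and $H$ is bounded, then the probability measure proportional to $e^{H}\mu$ satisfies \eqref{eq:lsi} with constant $c\,e^{\sup H-\inf H}$.
\item If $\mu$ satisfies \eqref{eq:lsi}, then it has a mean $m$, and $\int e^{a\cdot(x-m)}\mu(dx)\le e^{c|a|^2/2}$ for all $a$.
\end{enumerate}
\end{thm}

\begin{thm}[{\cite[Theorem 2.1]{BGL01}}]
\label{thm:BGL}
Let $\mu$ be absolutely continuous and satisfy \eqref{eq:lsi}.
For bounded measurable $F$ and $t>0$, let $Q_tF(x)\coloneqq\inf_{x'}\{F(x')+|x-x'|^2/(2t)\}$.
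Then
\[
\big\|e^{Q_tF}\big\|_{L^{1+t/c}(\mu)}\,\le\,\big\|e^F\big\|_{L^1(\mu)} .
\]
\end{thm}

If $U$ is $C^2$ and $\nabla^2U\succeq-KI$ with $K\ge0$, then \eqref{eq:over} does not explode, and its semigroup $(P_t)$ preserves the measure $e^{-U}dx$, whether or not this measure is finite \cite{BGL14}.

\begin{thm}[\cite{Wan97}]
\label{thm:wang}
Under these conditions, for all $t>0$, all $x,x'$, and all bounded measurable $g\ge0$,
\[
\big(P_tg(x)\big)^2\,\le\,P_t(g^2)(x')\exp\left(\frac{K\,|x-x'|^2}{1-e^{-2Kt}}\right).
\]
The coefficient of $|x-x'|^2$ is read as $1/(2t)$ when $K=0$, and is always at most $K+1/(2t)$.
\end{thm}

We also use two standard consequences of Girsanov's theorem.
Consider a non-explosive equation driven by $\sqrt{2\gamma}\,dW$ on $[0,t]$, and change its drift, in the directions of the noise, by an adapted process $u$ with $|u|\le a$.
The two path laws from a common starting point are equivalent.
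If $R$ is the density of one with respect to the other, and expectations are taken under the latter, then
\begin{equation}
\label{eq:girsanov}
\E[-\log R]\,\le\,\frac1{4\gamma}\,\E\int_0^t|u_{t'}|^2\,dt',\qquad\E[R^2]\,\le\,\exp\left(\frac{a^2t}{2\gamma}\right).
\end{equation}

\end{document}
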